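# Gradient Descent on Well-Conditioned Deep Linear Nets: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem behind the precondition layer of Fang et al. (2021) says that gradient descent (GD) on a pyramid linear network reduces the loss geometrically while the weights remain well conditioned. We prove it by multiplying out one GD step. No Jacobian, kernel matrix or Lipschitz estimate is needed. The proof allows a stepsize at least as large as the original one, and it covers the step on which GD leaves the well-conditioned region. The printed statement needs one correction: its rate requires the singular value lower bound of one layer to be at most 1. We prove a rate valid for all lower bounds, recover the printed rate under this normalization, and show that the printed rate can fail without it.

## 1 Introduction

Why should one control the spectrum of the weight matrices? Fang et al. (2021) answer with a convergence theorem for deep linear networks (their Theorem 1, which we take in the form of Theorem 3 in their Appendix D). They bound the neural tangent kernel (NTK) from both sides, prove Lipschitz bounds for the network, its Jacobian and the loss gradient, and then integrate along each GD step.

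We replace the upper bounds and the integration by a single calculation. It rests on the fact that the network is linear in each weight matrix. If $a_l$ is the gradient norm of layer $l$, a step of size $\eta$ lowers the squared error by $2\eta\sum_l a_l^2$ to first order. The nonlinear part of the change in the output involves only products $a_ia_j$ from *different* layers. We can therefore pay for all higher-order terms while keeping $\eta a_s^2$ for any one layer $s$. Choosing $s$ at the widest part of the pyramid gives the theorem.

## 2 Related Works

Three lines of work are relevant: proofs by smoothness, direct expansions of the update, and gradient bounds for pyramid networks.

**Proofs by smoothness.** The standard route to a linear rate combines a Lipschitz gradient with a lower bound on the gradient norm (Polyak, 1963). Nguyen & Mondelli (2020) and Fang et al. (2021) take this route, and Xu et al. (2025) develop local versions of both conditions for linear models. Table 1 compares our proof with that of Fang et al. (2021). A version of their theorem also appears in the follow-up of Wang et al. (2026). We have not examined the proof in the appendix of that paper, so the table refers to the 2021 text only.

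| | Fang et al. (2021) | This paper |
|---|---|---|
| Auxiliary statements | six (Claims D.1–D.4, Lemmas 2–3) | two |
| Gradient lower bound | NTK and Kronecker products | one layer's gradient |
| Lipschitz estimates | network, Jacobian, loss gradient | none |
| Descent step | integral along a segment | expansion of a product |
| Weight bounds used in a step | at both endpoints | at the starting point |

Table 1: Ingredients of the two proofs.

**Direct expansions.** We borrow from Du & Hu (2019) the splitting of the updated product into first-order and higher-order terms, also used by Hu et al. (2020). Those papers treat wide networks that stay near a random initialization. Nguyen (2021) avoids Lipschitz bounds on the Jacobian for ReLU networks by singling out the last layer. He treats the other layers as a perturbation, which requires a condition making the last layer dominant. The present theorem assumes neither large width nor a dominant layer. What we add is the uneven estimate (7) of the cross terms and the resulting Lemma 1, which needs neither assumption.

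**Pyramid networks.** Bounding one layer's gradient from below by a product of smallest singular values is a known argument; see Nguyen & Hein (2018) and Lemma 4.1 of Nguyen & Mondelli (2020). Claim 3.1 is its linear case, and we include the proof.

## 3 Global Convergence: Statement and Proof

This section sets up notation, states and discusses the theorem, and derives it from a claim and a lemma. These two are proved last.

### 3.1 Basics: Network and Layer Gradients

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\|\cdot\|_2$ is the spectral norm. We use the elementary bounds
$$\|AMB\|\le\|A\|_2\|M\|\|B\|_2,\qquad \|M\|_2\le\|M\|. \tag{1}$$

Let $X\in\mathbb R^{d_0\times n}$ and $Y\in\mathbb R^{d_L\times n}$ be the data, and let $\theta=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{d_l\times d_{l-1}}$. The error and the loss are
$$e(\theta)=W_L\cdots W_1X-Y,\qquad \mathcal L(\theta)=\tfrac12\|e(\theta)\|^2 .$$
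Put $A_l=W_L\cdots W_{l+1}$ and $B_l=W_{l-1}\cdots W_1X$, with $A_L=I$ and $B_1=X$. Since $e=A_lW_lB_l-Y$, the gradient of $\mathcal L$ in $W_l$ is
$$G_l=A_l^\top e\,B_l^\top. \tag{2}$$
GD is the iteration $\theta(k+1)=\theta(k)-\eta\nabla\mathcal L(\theta(k))$, and we write $e(k)=e(\theta(k))$.

**Assumption 3.1** *(Pyramid shape, full-rank data) We have $\sigma_{\min}(X)>0$, and for some $r\in\{1,\dots,L\}$,*
$$n\le d_0\le\dots\le d_r\ge d_{r+1}\ge\dots\ge d_L .$$

Fix $s\in\{r,r+1\}$ with $s\le L$. Thus $W_s$ is a weight matrix adjacent to the widest layer.

### 3.2 Geometric Decrease of GD: Theorem and Discussion

Given $\tau_l\ge1$ and $\mu_l>0$, define the region
$$\mathcal R=\{\theta:\ \mu_l\le\sigma_{\min}(W_l)\le\sigma_{\max}(W_l)\le\tau_l\ \text{ for all } l\}.$$
Let $p=\|X\|_2\,\tau_1\cdots\tau_L$. The constants of Fang et al. (2021) are
$$\beta=Lp\,\big(\|e(0)\|+\|X\|\,\tau_1\cdots\tau_L\big),\qquad \mu=(\mu_1\cdots\mu_L)^2\sigma_{\min}(X)^2 .$$
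We also use $\beta_*=Lp\,(\|e(0)\|+p)$, which satisfies $\beta_*\le\beta$.

**Theorem 1** *Let Assumption 3.1 hold and let $0<\eta\le1/\beta_*$. If $\theta(0),\dots,\theta(K)\in\mathcal R$, then*
$$\|e(k+1)\|^2\le\Big(1-\frac{\eta\mu}{\mu_s^2}\Big)\|e(k)\|^2,\qquad k=0,\dots,K. \tag{3}$$
*In particular, if $\eta=1/\beta$ and $\mu_s\le1$, then*
$$\|e(k+1)\|^2\le\Big(1-\frac{\mu}{\beta}\Big)\|e(k)\|^2,\qquad k=0,\dots,K. \tag{4}$$

**Remark 1:** Inequality (4) is the conclusion of Fang et al. (2021), with the same stepsize and constants. Inequality (3) also covers all smaller stepsizes. Since $\beta_*$ involves only the spectral norm of $X$, taking $\eta=1/\beta_*$ removes the factor $\sqrt n$ from their iteration count.

**Remark 2:** Nothing is assumed about $\theta(K+1)$. A Lipschitz bound on the set $\{\|W_l\|_2\le\tau_l \text{ for all } l\}$, as used in the original proof, therefore does not justify the case $k=K$. Our argument treats this step like any other.

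**The normalization $\mu_s\le1$:** This holds automatically if $\tau_s=1$, or if $\sigma_{\min}(W_s(k))\le1$ for some $k\le K$. Theorem 3 of Fang et al. (2021) asserts (4) for all $\mu_l>0$, and Section 4 shows that this is false. The proof of their Lemma 2 writes the $l$-th Jacobian block with $W_L\cdots W_l$ in place of $W_L\cdots W_{l+1}$. Correcting the index removes one layer from their lower bound and gives the constant $\mu/\mu_s^2$ of (3).

### 3.3 Proof of Theorem 1

One layer has a large gradient, and a GD step always collects the decrease due to that layer. The next two statements make this precise.

**Claim 3.1** *(One large gradient) Under Assumption 3.1, every $\theta\in\mathcal R$ satisfies $\|G_s\|^2\ge(\mu/\mu_s^2)\|e(\theta)\|^2$.*

**Lemma 1** *(One-step decrease) Let the widths be arbitrary, and let $\|W_l\|_2\le\tau_l$ with $\tau_l\ge1$ for all $l$. If $\eta>0$ and $\eta Lp\,(\|e(\theta)\|+p)\le1$, then $\theta^+=\theta-\eta\nabla\mathcal L(\theta)$ satisfies, for every layer $s$,*
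$$\|e(\theta^+)\|^2\le\|e(\theta)\|^2-\eta\|G_s\|^2 .$$

**Proof of Theorem 1:** Suppose $k\le K$ and $\|e(k)\|\le\|e(0)\|$, as is true for $k=0$. Since $\eta\beta_*\le1$, Lemma 1 applies at $\theta(k)$. Together with Claim 3.1 it gives (3) for this $k$. In particular $\|e(k+1)\|\le\|e(0)\|$, and the induction continues. □

### 3.4 Proofs of the Claim and the Lemma

**Proof of Claim 3.1:** If $M$ has at least as many rows as columns, then multiplying a matrix by $M$ on the left, or by $M^\top$ on the right, scales its Frobenius norm by at least $\sigma_{\min}(M)$. By (2),
$$G_s=W_{s+1}^\top\cdots W_L^\top\; e\; X^\top W_1^\top\cdots W_{s-1}^\top .$$
By Assumption 3.1, each of $W_{s+1}^\top,\dots,W_L^\top$ and $X,W_1,\dots,W_{s-1}$ has the required shape. Hence $\|G_s\|\ge\|e\|\,\sigma_{\min}(X)\prod_{l\ne s}\mu_l$. □

**Proof of Lemma 1:** Write
$$\varepsilon=\|e\|,\qquad a_l=\|G_l\|,\qquad S=\sum_l a_l^2,\qquad Q=2S-a_s^2\ \ge S .$$
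We may assume $\varepsilon>0$, since otherwise $\theta^+=\theta$. By (1) and (2), $a_l\le p\varepsilon$, so $\eta\sum_l a_l\le1$.

Multiplying out $(W_L-\eta G_L)\cdots(W_1-\eta G_1)X$ gives
$$e(\theta^+)=(e-\eta D)+H,\qquad D=\sum_l A_lG_lB_l,$$
where $H$ collects the terms with at least two gradient factors. By (1) and $\tau_l\ge1$, the term with gradient factors at a nonempty set $I$ of layers has norm at most $p\prod_{l\in I}(\eta a_l)$. Let $u=\|e-\eta D\|$ and $v=\|H\|$.

*Linear part.* By (2), $\langle e,D\rangle=S$. Also $\|D\|\le p\sum_l a_l\le p\sqrt{LS}$. Thus
$$u^2\le\varepsilon^2-2\eta S+\eta^2Lp^2Q. \tag{5}$$

*Cross terms.* Group the terms of $H$ by the largest index $j\in I$. Using $1+t\le\exp(t)\le1+2t$ on $[0,1]$ and $\eta\sum_l a_l\le 1$, we get
$$v\le p\sum_j\eta a_j\Big(\prod_{i<j}(1+\eta a_i)-1\Big)\le2p\eta^2\sum_{i<j}a_ia_j. \tag{6}$$
For pairs containing $s$, use $4a_sa_j\le a_s^2+4a_j^2$. For the other pairs, use $4a_ia_j\le2a_i^2+2a_j^2$. Summing gives
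$$4\sum_{i<j}a_ia_j\le(L-1)a_s^2+2L\sum_{l\ne s}a_l^2\le LQ. \tag{7}$$

*Conclusion.* By (5)–(7) and the stepsize condition,
$$u^2+2\varepsilon v\le\varepsilon^2-2\eta S+\eta^2Lp\,(p+\varepsilon)\,Q\le\varepsilon^2-2\eta S+\eta Q=\varepsilon^2-\eta a_s^2 .$$
It follows that $2\varepsilon(u+v)\le\varepsilon^2+u^2+2\varepsilon v\le2\varepsilon^2$, so $u+v\le\varepsilon$. Therefore
$$\|e(\theta^+)\|^2\le(u+v)^2\le u^2+2(u+v)v\le u^2+2\varepsilon v\le\varepsilon^2-\eta a_s^2 .\qquad\square$$

## 4 The Normalization: A Counterexample

The proof of Theorem 1 is complete. Here we show that, at every depth, (4) can fail once the condition $\mu_s\le1$ is dropped.

**Claim 4.1** *(Failure for large lower bounds) For every $L\ge1$ there is an instance satisfying Assumption 3.1 on which GD with $\eta=1/\beta$ stays in $\mathcal R$ forever, yet (4) fails at every step.*

**Proof of Claim 4.1:** Pick $c>\sqrt{2L}$, and then $\tau>c$ so close to $c$ that $2L\tau^{2L-2}<c^{2L}$. Take all dimensions equal to 1, and set
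$$X=1,\qquad Y=c^L,\qquad \mu_l=c,\qquad \tau_l=W_l(0)=\tau .$$
Let $q=\eta L\tau^{2L-2}$. Then $q<1$ because $\beta\ge L\tau^{2L}$, and $2q<\mu/\beta$ by the choice of $\tau$.

By symmetry all weights share a value $w$, which is updated to $w^+=w-\eta w^{L-1}e$ with $e=w^L-c^L$. If $w\in(c,\tau]$, then $0<e\le L\tau^{L-1}(w-c)$. Hence $0<w-w^+\le q(w-c)$, and $w^+\in(c,\tau]$. So all iterates lie in $\mathcal R$.

The new error $e^+$ satisfies $e-e^+\le L\tau^{L-1}(w-w^+)\le qe$. Consequently
$$(e^+)^2\ge(1-q)^2e^2\ge(1-2q)e^2>(1-\mu/\beta)\,e^2 .\qquad\square$$

**Example:** For $L=1$, $c=2$ and $\tau=3$, we have $\beta=12$ and $\mu=4$. Each step multiplies the squared error by $121/144$, whereas (4) would require a factor of at most $2/3$.

**Remark 3:** When $\mu_s>1$, the rate (4) is restored by giving layer $s$ the stepsize $\mu_s^2/\beta$ and keeping $1/\beta$ elsewhere. To see this, replace $(W_s,X)$ by $(W_s/\mu_s,\ \mu_sX)$. The bounds $(\mu_s,\tau_s)$ become $(1,\tau_s/\mu_s)$, while $e$, $\beta$ and $\mu$ are unchanged. The modified iteration becomes ordinary GD with stepsize $1/\beta$, so Theorem 1 applies while its iterates stay in $\mathcal R$.

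## References

S. S. Du and W. Hu. Width provably matters in optimization for deep linear neural networks. *ICML*, 2019. arXiv:1901.08572.

T. Fang, A. Schwing, and R. Sun. Precondition layer and its use for GANs. Manuscript, 2021.

W. Hu, L. Xiao, and J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. *ICLR*, 2020. arXiv:2001.05992.

Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. *ICML*, 2021. arXiv:2101.09612.

Q. Nguyen and M. Hein. Optimization landscape and expressivity of deep CNNs. *ICML*, 2018.

Q. Nguyen and M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. *NeurIPS*, 2020. arXiv:2002.07867.

B. T. Polyak. Gradient methods for minimizing functionals. *Zh. Vychisl. Mat. Mat. Fiz.*, 3(4):643–653, 1963.

S. Wang, T. Fang, H. Zhang, Y. Zhang, K. Zhao, A. Schwing, and R. Sun. PC layer: Polynomial weight preconditioning for improving LLM pre-training. arXiv:2606.06470, 2026.

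Z. Xu, H. Min, S. Tarmoun, E. Mallada, and R. Vidal. A local Polyak-Łojasiewicz and descent lemma of gradient descent for overparametrized linear models. arXiv:2505.11664, 2025.
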